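\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dir}{\mathbf{v}}
\newcommand{\real}{\mathbb{R}}

\title{One Coefficient at a Time:\\
a Short Proof of Verifiable Isolation in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malicious server in federated learning can recover a client's record once that
record lies alone between two parallel ReLU hyperplanes. The attack VGIA of Diana,
Xu, Nusser and Neglia detects this event with a span test, and the correctness of
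the test is their main theoretical result.

We give a two-step proof. Moving the output weights in a direction that changes one
prediction and fixes another shows that different samples are rescaled by different
factors between rounds. In a suitable basis, the test asks whether these factors are
constant on every sub-slice. Both implications and the sample count follow at once.

The printed statement is false in two respects, which we correct. Its threshold of
$q-2$ samples must be replaced by isolation, and it needs an exception for samples
with parallel last-layer activations. We prove the corrected statement under the
original hypotheses. The exception has probability zero under the parameter
distributions of the VGIA regression experiments.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a common model by sending updates to a
server while their data stay local \citep{mcmahan}. Gradient inversion attacks
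recover the data from these updates \citep{zhu,geiping}. An update mixes many
samples, so a reconstruction may be a blend of several records. With tabular data
such a blend is hard to recognize by inspection \citep{vero}.

\citet{vgia} address this problem with the Verifiable Gradient Inversion Attack
(VGIA). The server obtains a weighted sum of the inputs in a slice of the input
space. In the next round it redraws the output weights, cuts the slice into
sub-slices, and obtains one weighted sum for each. It declares the samples isolated
when the old sum is in the span of the new ones. Their Proposition~4.1, which we
call the \emph{VGIA proposition}, justifies this rule.

This note makes three contributions.
\begin{itemize}
\item We prove the VGIA proposition, in corrected form and under its own
hypotheses, using only Fubini's theorem and a rescaling of the inputs
(Proposition~\ref{prop:main}). Completeness, soundness and the sample count are
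read off from one formula.
\item We show that the only exception to soundness almost surely does not occur
when the hyperplane direction and the output bias are random and the downstream
parameters are positive (Corollary~\ref{cor:vgia}). This gives the unqualified
equivalence on which the attack relies.
\item We show with two-sample examples that the printed statement cannot be proved
without correction (Section~\ref{sec:examples}).
\end{itemize}

\section{Background and Related Work}

In FedSGD, a client holding samples $(\x_j,y_j)_{j=1}^B$, with $\x_j\in\real^d$,
receives a model $z$ and returns the gradient of
$\mathcal L=\frac1B\sum_j\ell(z(\x_j),y_j)$ with respect to the model parameters.

\paragraph{Analytical attacks}
When a single sample activates a first-layer neuron, dividing the neuron's weight
gradient by its bias gradient reveals that sample \citep{phong,geiping}.
\citet{boenisch} choose weights that make this event frequent. \citet{fowl} give
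many neurons the same weights and different biases, and subtract the gradients of
neighbors. \citet{ctp} search for suitable biases over several rounds, stopping at
a resolution fixed in advance.

\paragraph{Verifiability}
\citet{vero} estimate confidence from the agreement of repeated reconstructions.
SPEAR \citep{spear} recovers whole batches exactly from the low rank and sparsity
of gradients. \citet{peeling} check candidates in a single-round attack by fitting
their labels to residual bias gradients. These mechanisms differ from the span
test. In spirit, that test is close to the random fingerprints used in streaming
algorithms to check that a bucket holds one item; see \citet{cormode}.

\paragraph{Limitations of the existing proof}
The only earlier argument for the span test that we know is that of
\citet[Appendix~A]{vgia}. It treats the two implications separately. For soundness
it argues by contradiction, reduces to two colliding samples, and observes that
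their coefficients must change by the same ratio between the rounds. We take the
idea of comparing these ratios from that argument. It then excludes equal ratios on
the ground that each coefficient has an absolutely continuous law. This step has a
gap, because the two coefficients depend on the same weights. In
Section~\ref{sec:examples}, every coefficient has a density and the ratios always
agree.

Our proof needs no density for the coefficients. It freezes one and moves the
other, a standard device familiar from the Schwartz--Zippel lemma
\citep{schwartz,zippel}. A change of basis then replaces the two separate
implications and the argument by contradiction.

\section{Threat model}

We work in the setting of \citet{vgia}. The model is a fully connected ReLU network
with scalar output. The server chooses the parameters in every round but cannot
alter the architecture. The client returns the exact gradient on the same batch
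each time. The batch is arbitrary and fixed, and all probabilities refer to the
server's draws.

\section{Our result}

\subsection{Preliminaries}\label{sec:prelim}

We recall the construction of \citet{vgia}.

\paragraph{The crafted network}
All $N$ first-layer neurons receive the same weight vector $\w$, and they have
biases $b_1<\dots<b_N$. The later layers are kept in one linear region, so that
\begin{equation}\label{eq:network}
z(\x)=g_0+\sum_{n=1}^N g_n\,\mathrm{ReLU}(\w\cdot\x+b_n),
\end{equation}
where $g_1,\dots,g_N$ are nonzero and known to the server.

Let $\h_j$ be the output of the last hidden layer on $\x_j$. Then
$z(\x_j)=\W\cdot\h_j+c$, with output weights $\W$ and output bias $c$. The server
draws $\W$ at random. If it draws the bias as well, we append the bias to $\W$,
append a coordinate $1$ to $\h_j$, and set $c=0$. The \emph{coefficient} of sample
$j$ is
\[
\beta_j=\varphi_j(\W\cdot\h_j+c),
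\qquad\text{where}\quad
\varphi_j(z)=\frac1B\,\frac{\partial\ell}{\partial z}(z,y_j).
\]
Being a derivative, $\varphi_j$ is a Borel function.

\paragraph{Slice vectors}
By \eqref{eq:network}, the gradient of $\mathcal L$ with respect to the weights of
neuron $n$ is $g_n\sum_j\beta_j\x_j$, summed over the samples that activate the
neuron. Divide by $g_n$, and subtract the result from the corresponding one for
neuron $n+1$. This gives the \emph{slice vector} $\sum_{j\in X}\beta_j\x_j$, where
$X$ indexes the samples in the \emph{slice}
\[
\{\x:\ \w\cdot\x+b_n\le 0<\w\cdot\x+b_{n+1}\}.
\]
Every such sample has $\h_j\ne\mathbf 0$. Indeed, it activates neuron $n+1$, and
$g_{n+1}\neq0$ requires a path of active units from that neuron to the output.

\subsection{Verifiable isolation}

Consider a slice of round $t$. In round $t+1$, whose quantities we mark with a
prime, the server keeps $\w$ and probes the slice with $q\ge3$ hyperplanes, two of
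which are its boundaries. They partition $X$ into sets $X_1,\dots,X_{q-1}$, some
possibly empty.\footnote{The VGIA proposition lists $q$ new slice vectors. Since $q$
hyperplanes bound $q-1$ sub-slices, we treat this as an indexing slip.}
The server knows
\[
\s=\sum_{j\in X}\beta_j\x_j
\qquad\text{and}\qquad
\s'_r=\sum_{j\in X_r}\beta'_j\x_j\quad(1\le r\le q-1),
\]
and it tests whether
\begin{equation}\label{eq:test}
\s\in\mathrm{span}(\s'_1,\dots,\s'_{q-1}).
\end{equation}

The VGIA proposition has three hypotheses.
\begin{itemize}
\item[(H1)] The inputs $\x_j$, $j\in X$, are linearly independent.
\item[(H2)] Every level set of every $\varphi_j$ has Lebesgue measure zero.
\item[(H3)] In each round, $\W$ is a fresh draw from an absolutely continuous
distribution. That is, it has a density given the earlier rounds and the other
parameters of the current round.
\end{itemize}
We say that the samples are \emph{isolated} if $|X_r|\le1$ for all $r$. Two samples
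$i\ne j$ are \emph{twins} if $\h'_i$ and $\h'_j$ are parallel.

\begin{proposition}\label{prop:main}
Under \textup{(H1)--(H3)}, the following hold with probability $1$.
\begin{itemize}
\item[\textup{(a)}] If the samples are isolated, then \eqref{eq:test} holds.
\item[\textup{(b)}] If \eqref{eq:test} holds, then any two samples that share a
sub-slice are twins.
\item[\textup{(c)}] The vector $\s'_r$ is null if and only if $X_r$ is empty.
\end{itemize}
In particular, when no sub-slice contains twins, \eqref{eq:test} holds if and only
if the samples are isolated, and in that case $|X|$ equals the number of non-null
vectors $\s'_r$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. The server can rule out twins without
knowing anything about the data, as we check in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:vgia}
Assume \textup{(H1)--(H3)}, with the output bias included in $\W$. Suppose that
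$\w$ is drawn from a density and that $g_1,\dots,g_N>0$ in each round. Then, with
probability $1$, \eqref{eq:test} holds if and only if the samples are isolated, and
in that case $|X|$ equals the number of non-null vectors $\s'_r$.
\end{corollary}

In their regression experiments, \citet[Appendix~C.2]{vgia} take $\w$ Gaussian and
draw all later weights and biases independently and uniformly from a positive
interval. Corollary~\ref{cor:vgia} covers this choice, with the output layer
redrawn in each round.

\paragraph{Recovering the inputs}
Applied to the bias gradients, the subtraction of Section~\ref{sec:prelim} yields
$\sum_{j\in X_r}\beta'_j$. When $X_r=\{j\}$, dividing $\s'_r$ by this number
returns $\x_j$.

\section{Counterexamples to the Printed Statement}\label{sec:examples}

As printed, the VGIA proposition asserts under (H1)--(H3) that \eqref{eq:test} is
almost surely equivalent to $|X|\le q-2$, and that under \eqref{eq:test} the
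non-null vectors count the samples. Its proof and the VGIA algorithm use isolation
in place of $|X|\le q-2$. Neither version makes an exception for twins. We show
that both of our changes are needed.

\paragraph{Setup}
Let the batch be $\x_1=(1,0)$, $\x_2=(0,1)$, with targets $0$ and loss $(z-y)^2$,
so that $\varphi_j(z)=z$. Take one hidden layer of three neurons, with biases
$(-4,-2,0)$ in round $t$ and $(-2,-1,0)$ in round $t+1$. Thus $q=3$, and the slice
$0<\w\cdot\x\le2$ is cut at $\w\cdot\x=1$. In each round, draw the three output
weights independently and uniformly from $[1,2]$. Hypotheses (H1)--(H3) hold.

\paragraph{Twins can pass the test}
If $\w\in(0,1)^2$, both samples lie in the second sub-slice and activate only the
third neuron. With output biases $c$ and $c'$,
\[
\s=W_3\,\w+c\,(1,1),\qquad \s'_1=\mathbf 0,\qquad \s'_2=W'_3\,\w+c'\,(1,1).
\]
The vectors $\s$ and $\s'_2$ are nonzero and parallel in each of two cases:
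\begin{itemize}
\item[(i)] $\w$ is uniform on $(0,1)^2$ and $c=c'=0$;
\item[(ii)] $\w=(\frac12,\frac12)$ and $c,c'$ are fresh uniform draws from $[1,2]$.
\end{itemize}
In both cases the test always passes and reports one sample, although there are
two. The reconstruction $\w/(w_1+w_2)$ is not in the batch. So the exception in
Proposition~\ref{prop:main}(b) cannot be deleted, and Corollary~\ref{cor:vgia}
fails if either the random output bias or the random direction is dropped.

\paragraph{The threshold $q-2$ fails in both directions}
For $\w=(\frac12,\frac32)$ the two samples are isolated, so the test passes almost
surely although $|X|=2>q-2$. Conversely, take $q\ge4$ in the setting of
Corollary~\ref{cor:vgia}, and a slice with exactly two samples, both in one
sub-slice. Then $|X|\le q-2$, yet the test fails almost surely.

\section{Conclusion and Future Works}

The span test checks whether the samples in each sub-slice were all rescaled by the
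same factor between two rounds. Fresh output weights make the factors differ unless
the samples are twins. Like the original statement, ours assumes exact arithmetic
and linearly independent inputs, and hence at most $d$ samples in the tested slice.
Guarantees for more crowded slices, and for rounded or noisy gradients, would
require further work.

\section*{Impact Statement}

This note analyzes an existing attack. Knowing when its certificate is valid should
help those who use it to audit the privacy of FL systems.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
\textbf{Move one coefficient.}
In either round, condition on everything chosen before $\W$. Suppose that
$\dir\cdot\h_i=1$ and that $C$ is a Borel function of $\W$ that is constant on each
line parallel to $\dir$. Then
\begin{equation}\label{eq:miss}
\beta_i\neq C\quad\text{almost surely.}
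\end{equation}
Indeed, on a line $\W_0+\tau\dir$, equality reads
$\varphi_i(\W_0\cdot\h_i+c+\tau)=C(\W_0)$. By (H2) this holds for a null set of
$\tau$, so Fubini's theorem and (H3) give \eqref{eq:miss}.
Taking $C=0$ and $\dir=\h_i/\|\h_i\|^2$ in each round shows that almost surely all
$\beta_i,\beta'_i$ with $i\in X$ are nonzero. Put $\rho_i=\beta_i/\beta'_i$. If $i$
and $j$ are distinct and not twins, choose $\dir$ with $\dir\cdot\h'_i=1$ and
$\dir\cdot\h'_j=0$. Then \eqref{eq:miss} in round $t+1$, with
$C=\beta_i\beta'_j/\beta_j$, says that $\rho_i\ne\rho_j$ almost surely.

\medskip\noindent
\textbf{Rescale the inputs.}
By (H1), the vectors $\e_j=\beta'_j\x_j$, $j\in X$, are linearly independent, and
\[
\s'_r=\sum_{j\in X_r}\e_j,\qquad \s=\sum_{j\in X}\rho_j\,\e_j .
\]
This gives (c), and shows that \eqref{eq:test} holds exactly when $\rho$ is
constant on each $X_r$. That condition is automatic for isolated samples, which is
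(a). Only twins can share a value of $\rho$, which is (b).
\end{proof}

A round has finitely many slices and samples, so the exceptional null events can be
discarded for all of them together. The server may therefore choose which slices to
refine, and where to cut them, after seeing round $t$.

\section{Proof of Corollary~\ref{cor:vgia}}\label{app:cor}

\begin{proof}
Since $\w$ has a density, distinct inputs of the batch almost surely have distinct
projections $\w\cdot\x_j$, and the inputs in the slice are distinct by (H1). By
\eqref{eq:network} and $g_1,\dots,g_N>0$, the output is strictly increasing in
$\w\cdot\x$ on the slice. The samples in $X$ thus have distinct outputs in round
$t+1$, and hence distinct vectors $\h'_j$. Distinct vectors with last coordinate
$1$ are not parallel. So $X$ contains no twins, and Proposition~\ref{prop:main}
gives the claim.
\end{proof}

\end{document}
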